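# Understanding the Limits of Unnoticeable Graph Injection Attack through Critical Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Homophily unnoticeability asks a Graph Injection Attack (GIA) to keep nodes similar to their neighbors. It has mostly served as a design principle for attacks, and we ask what it guarantees to a defender. Suppose that every edge and every node of the attacked graph passes a cosine similarity check. Which predictions of a $k$-layer Graph Neural Network (GNN) can still be flipped? For three linearized GNNs, the answer is a *critical margin*: nodes above it survive any number of injections, and nodes below it can be flipped in every graph that passes the checks. We compute this margin exactly for GCN and for mean aggregation with per-layer normalization, and with its sharp leading constant for plain mean aggregation. Node-centric homophily protects only one layer of a GCN. Under mean aggregation, even perfect node-centric homophily permits damage of order $k^{3/2}$. Per-layer normalization removes this weakness, but amplifies any tolerance in the check exponentially. We also determine the dependence on the injection budget up to constant factors.

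## 1 Introduction

A GIA adversary adds nodes to a graph and leaves the existing nodes and edges untouched (Zou et al., 2021). Chen et al. (2022) observed that such attacks tend to destroy *homophily*, the similarity between neighbors, so that pruning dissimilar edges (Zhang & Zitnik, 2020) defeats them. They defined edge-centric and node-centric homophily and proposed the Harmonious Adversarial Objective (HAO), which rewards the node-centric homophily of injected nodes. Later attacks refine this camouflage (Tao et al., 2022; Liu et al., 2025), and adaptive attacks break many defenses empirically (Mujkanovic et al., 2022).

These works show that an unnoticeable attack can do harm, but they do not determine how much. The certificate of Chen et al. (2022, Proposition E.1) treats one injected node and class-indicator features. Pan et al. (2026) show, under regularity assumptions, that effective backdoors lower the expected feature homophily. General certificates against injection use smoothing or voting (Lai et al., 2024a;b; Li & Wang, 2025). They apply to nonlinear networks, but need a bound on the number of injected nodes and make no use of homophily. To our knowledge, the following question has not been posed:

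> *If an attack must pass the homophily checks everywhere, exactly which nodes are safe from it?*

Let $\alpha$ be the largest angle allowed across an edge, and let $\beta$ be the largest angle allowed between a node and its aggregated neighbors. Table 1 gives the answer.

**Table 1:** Critical margins under unlimited injection. Orders of magnitude are for $\alpha\le1$.

| Model | Critical margin | Order of the depth at which it becomes constant |
|---|---|---|
| GCN | $\min\{\pi/2,\ (k-1)\alpha+\beta\}$ | $1/\alpha$ |
| Mean aggregation | $\Theta(\min\{1,\ k\beta+(k\alpha^2)^{3/2}\})$ | $1/(\beta+\alpha^2)$ |
| Normalized mean aggregation | $\theta_k$, where $\theta_0=0$ and $\sin(\theta_{t+1}-\beta)=\frac{\cos\beta}{\cos\alpha}\sin\theta_t$ until $\pi/2$ is reached | $\alpha^{-2}\log(1+\alpha^2/\beta)$ |

The paper makes three contributions.

- We find the exact threat to GCN, which shows that the two notions of homophily play very different roles (Theorem 1).
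- We give tight certificates, valid for any number of injected nodes, for two aggregators that make better use of node-centric homophily (Theorems 2 and 3).
- We show that a budget of $N$ nodes caps all three margins at order $\alpha\sqrt{k\log N}$ and has no other effect, once $N$ exceeds a fixed polynomial in the other parameters (Theorem 4).

## 2 Preliminaries

### 2.1 Graph Neural Networks

Let $\mathcal G=(A,X)$ be a simple undirected graph on $n$ nodes, none of them isolated. The features $X_v\in\mathbb R^d$ are unit vectors, and $d\ge3$. Let $d_v=|\mathcal N(v)|+1$. For $j\in\mathcal N(v)\cup\{v\}$, put $\hat A_{vj}=1/\sqrt{d_vd_j}$ and $P_{vj}=1/d_v$; all other entries are zero. Starting from $H^{(0)}=X$, we consider $k\ge2$ layers of

$$
\text{GCN: }H^{(t+1)}=\hat AH^{(t)},\qquad
\text{MEAN: }H^{(t+1)}=PH^{(t)},\qquad
\text{NORM: }H^{(t+1)}_v=\frac{(PH^{(t)})_v}{\|(PH^{(t)})_v\|},
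$$

where $0/0=0$. The logits are $H^{(k)}\Theta$. GCN is the linearized model analyzed by Chen et al. (2022). MEAN uses the aggregator of their defender RGAT, and NORM idealizes the layer normalization that they add to it.

### 2.2 Graph Adversarial Attack

**Homophily checks.** Let $Q\in\{\hat A,P\}$ be the aggregation matrix of the model, and let $r_v=\sum_{j\in\mathcal N(v)}Q_{vj}X_j$. The node-centric homophily of $v$ is $h_v=\cos\angle(X_v,r_v)$. The edge-centric homophily of $(v,j)$ is $\cos\angle(X_v,X_j)$.

**Definition 2.1 (Homophilous Graph).** Let $0<\beta\le\alpha<\pi/2$. A graph is $(\alpha,\beta)$-*homophilous* if every edge has homophily at least $\cos\alpha$ (the *edge check*) and every node has $h_v\ge\cos\beta$ (the *node check*).

The case $\beta=\alpha$ amounts to the edge check alone.

**Threat model.** The clean graph is $(\alpha,\beta)$-homophilous. At test time, the adversary injects at most $N$ nodes with arbitrary unit features, together with arbitrary edges incident to them. The attack is *admissible* if the resulting graph is still $(\alpha,\beta)$-homophilous.

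**Margins.** Fix a target $u$ and a decision boundary between two classes, with unit normal $\nu$. The *margin* of $u$ is the angle $\gamma\in(0,\pi/2)$ with $\langle X_u,\nu\rangle=\sin\gamma$. Choose orthonormal $e_1,e_2,e_3$ such that

$$X_u=x(0),\qquad \nu=\nu_\gamma:=x(\gamma-\pi/2),\qquad\text{where }x(\theta)=\cos\theta\,e_1+\sin\theta\,e_2 .$$

An attack *succeeds at margin* $\gamma$ if $\langle H_u^{(k)},\nu_\gamma\rangle<0$.

**Definition 2.2 (Critical Margin).** $\Gamma(N)$ is the supremum of the margins at which some admissible attack with at most $N$ nodes succeeds. We write $\Gamma$ when $N$ is unrestricted.

All our bounds hold for every clean graph, every target and every $e_2$. Each lower bound supplies an attack at every smaller margin. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

## 3 Pitfalls and Power of Homophily Checks

### 3.1 Pitfalls of Node-Centric Homophily

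The node check says that the first aggregation turns each feature by at most $\beta$. Since it holds at every node, one might expect $k$ aggregations to turn it by about $k\beta$. GCN behaves far worse.

**Theorem 1.** *For GCN,* $\ \Gamma=\min\{\pi/2,\ (k-1)\alpha+\beta\}$.

Appendix A.2 contains the proof. The edge check alone gives $k\alpha$, so even an arbitrarily strict node check saves only one layer. The attack exploits the factor $1/\sqrt{d_j}$. Nodes of high degree contribute little to $r_v$, yet they relay distant messages at full strength.

MEAN has no such factor, and the first-order attack disappears. A third-order attack takes its place. Let $B$ be a standard Brownian motion and put

$$\kappa=\sup_{\tau\le1}\mathbb E B_\tau^3,$$

where $\tau$ ranges over possibly randomized stopping times. Stopping at time $1/2$ if $B_{1/2}<0$, and at time $1$ otherwise, shows that $\kappa>0$. Since $\mathbb EB_\tau^3=3\,\mathbb E\int_0^\tau B_t\,dt$, this is the stopping problem studied by Miroshnichenko (1975).

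**Theorem 2.** *For MEAN and $\alpha\le1$,* $\ \Gamma\asymp\min\{1,\ k\beta+(k\alpha^2)^{3/2}\}$. *Moreover, if $k\to\infty$ and $k(\alpha^2+\beta)\to0$, then*

$$\Gamma=(1+o(1))\Big(k\beta+\frac\kappa6\,(k\alpha^2)^{3/2}\Big).$$

The proof is in Appendix A.3. The second term does not vanish with $\beta$. Up to a constant factor, it is attained by an attack of size polynomial in $d_uk/\alpha$ in which every injected node has $h_v=1$ and no original node loses homophily. This attack sits at the global maximum of the HAO regularizer. It injects a ring through $u$ whose features follow a great circle, and attaches many duplicates to one position beyond the decision boundary. The duplicates pull in no direction, but they trap the random walk that defines $P^k$.

### 3.2 Power of Normalization

Under NORM, a graph with $h_v=1$ everywhere is a fixed point, so perfect homophily does give safety. What remains is the effect of the tolerance $\beta$. Define $\theta_0=0$ and

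$$
\theta_{t+1}=\begin{cases}\beta+\arcsin\!\Big(\dfrac{\cos\beta}{\cos\alpha}\,\sin\theta_t\Big),&\theta_t<\pi/2-\alpha,\\[2mm] \pi/2,&\text{otherwise.}\end{cases}\tag{1}
$$

**Theorem 3.** *For NORM,* $\ \Gamma=\theta_k$. *If $\alpha\le1$, then $\theta_k\asymp\min\{1,\beta\Sigma_k\}$, where $\Sigma_k=\sum_{t=0}^{k-1}\sec^t\alpha$.*

Appendix A.4 gives the proof. The guess $k\beta$ has the right order up to depth $1/\alpha^2$, after which the curvature of the sphere causes exponential growth.

The iteration in NORM is also studied as a consensus algorithm on the sphere. There, non-consensus equilibria are known to be unstable for $d\ge3$ under suitable conditions on the weights (Markdahl et al., 2018; Thunberg & Sidorenko, 2026). Our ring attack on NORM exploits this instability, and the rings are versions of the twisted states of coupled oscillators (Wiley et al., 2006). Theorem 3 adds the exact worst-case displacement, over all graphs and after every finite number of steps.

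## 4 The Price of Homophily Unnoticeability

The attacks that attain the exact constants use exponentially many nodes. The next result determines when this cost is unavoidable. Put $D=n$ for GCN. For MEAN and NORM, let $D$ be the value of $d_u$ in the clean graph.

**Theorem 4.** *There is an absolute constant $C$ such that, for each of the three models, all $\alpha\le1$ and all $N\ge(Dk/\beta)^C$,*

$$\min\big\{\Gamma,\ \alpha\sqrt{k\log N}\big\}\ \lesssim\ \Gamma(N)\ \lesssim\ \min\big\{\Gamma,\ \alpha\sqrt{k\log(n+N)}\big\}.$$

The proof occupies Appendices A.5 and A.6. The two sides match whenever $N$ is at least a fixed positive power of $n$. In this range, flipping a node whose margin $\gamma$ is at most a small constant times $\Gamma$ costs $\exp(\Theta(\gamma^2/(k\alpha^2)))$ nodes, up to a polynomial overhead. Thus the node check and the architecture decide whether a node can be flipped, while the edge check alone sets the exponent of the price.

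## 5 Analysis and Discussions

**Certificates on arbitrary graphs.** A defender can enforce both checks. It first prunes the edges that fail the edge check. Every node that is then isolated or fails the node check keeps its own state in each layer.

The upper bounds in Theorems 1–3 use only that each row $v$ of $Q$ is nonnegative, is supported on features within $\alpha$ of $X_v$, satisfies $\angle((QX)_v,X_v)\le\beta$, and sums to one for MEAN and NORM. They therefore hold for this defender on any graph, after any injection or modification that leaves $X_u$ intact.

**The two homophilies.** Chen et al. (2022, Appendix D.1) regard the two notions as serving much the same purpose. For certification they are complementary. With the edge check alone, GCN and NORM both have $\Gamma=\min\{\pi/2,k\alpha\}$. With an edge check so loose that $\alpha+\beta\ge\pi/2$, neither certifies any node, even at depth two.

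**Numerical values.** Table 2 evaluates our formulas at depth three, and its first row uses the default pruning threshold of Chen et al. At that threshold, even $h_v\ge0.9999$ at every node certifies nothing.

**Table 2:** Critical margins for $k=3$. Lower is safer, and $90^\circ$ means that every node can be flipped.

| $\cos\alpha$ | $\cos\beta$ | GCN | NORM |
|---|---|---|---|
| 0.1 | 0.9999 | $90^\circ$ | $90^\circ$ |
| 0.7 | 0.99 | $90^\circ$ | $36.5^\circ$ |
| 0.9 | 0.9 | $77.5^\circ$ | $77.5^\circ$ |
| 0.9 | 0.99 | $59.8^\circ$ | $26.9^\circ$ |

**Limitations.** Our models have no learned maps between layers, and the checks are thresholds on the input features. The attacks use unrestricted degrees and feature directions. Under a degree cap or with discrete features, the certificates remain valid but need not be tight.

## 6 Conclusions

We determined which nodes are safe from injection attacks that pass homophily checks, and what it costs to flip the others. The value of node-centric homophily depends on the aggregator. It protects one layer under GCN, removes the first-order threat under MEAN, and postpones failure logarithmically in $1/\beta$ under NORM. Tight margins for networks with learned nonlinear layers remain open.

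## References

- T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 1985.
- Y. Chen, H. Yang, Y. Zhang, K. Ma, T. Liu, B. Han, J. Cheng. Understanding and improving graph injection attack by promoting unnoticeability. *ICLR*, 2022.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- W. Kendall. Probability, convexity, and harmonic maps with small image I. *Proc. London Math. Soc.*, 61, 1990.
- Y. Lai et al. Node-aware bi-smoothing: Certified robustness against graph injection attacks. arXiv:2312.03979, 2024a.
- Y. Lai et al. Collective certified robustness against graph injection attacks. arXiv:2403.01423, 2024b.
- J. Li, B. Wang. AGNNCert: Defending graph neural networks against arbitrary perturbations with deterministic certification. arXiv:2502.00765, 2025.
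- C. Liu, H. Huang, Y. Xing, X. Zuo. Query-based and unnoticeable graph injection attack from neighborhood perspective. arXiv:2502.01936, 2025.
- J. Markdahl, J. Thunberg, J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 2018.
- T. Miroshnichenko. Optimal stopping of the integral of a Wiener process. *Theory Probab. Appl.*, 20, 1975.
- F. Mujkanovic, S. Geisler, S. Günnemann, A. Bojchevski. Are defenses for graph neural networks robust? *NeurIPS*, 2022.
- M. Pan, F. Li, C. Chen, X. Wang. Universal graph backdoor defense: A feature-based homophily perspective. arXiv:2605.16815, 2026.
- S. Tao et al. Adversarial camouflage for node injection attack on graphs. arXiv:2208.01819, 2022.
- J. Thunberg, G. Sidorenko. Projection-based discrete-time consensus on the unit sphere. arXiv:2601.11439, 2026.
- N. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 1985.
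- D. Wiley, S. Strogatz, M. Girvan. The size of the sync basin. *Chaos*, 16, 2006.
- X. Zhang, M. Zitnik. GNNGuard: Defending graph neural networks against adversarial attacks. *NeurIPS*, 2020.
- X. Zou et al. TDGIA: Effective injection attacks on graph neural networks. *KDD*, 2021.

## A Proofs of Theorems

Throughout, $Z_t$ is the random walk with kernel $P$ on the attacked graph, started at $u$ unless stated otherwise. $S_t$ is the simple random walk on $\mathbb Z$, and $C'$ is a sufficiently large absolute constant.

### A.1 Basic Tools

We use three elementary facts.

- **(F1)** A positive combination of vectors within angle $\theta<\pi/2$ of $x$ is nonzero and within angle $\theta$ of $x$. In particular, the node check gives $\angle((QX)_v,X_v)\le\beta$.
- **(F2)** If $\|y-x\|\le\rho<\|x\|$, then $y\ne0$ and $\angle(x,y)\le\arcsin(\rho/\|x\|)$.
- **(F3)** An attack fails at every margin $\gamma>\angle(H_u^{(k)},X_u)$. If $\angle(H_u^{(k)},x(\psi))\le\varepsilon$ with $0\le\psi\le\pi/2$, it succeeds at every margin $\gamma<\psi-\varepsilon$. Both statements follow from the triangle inequality for angles.

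**Lemma 1.** *Let $x_j,y_j$ be unit vectors with $\angle(x_j,y_j)\le\theta<\pi/2$, and let $\bar x,\bar y$ be their averages with the same weights. Then $\|\cos\theta\,\bar y-\bar x\|\le\sin\theta$.*

*Proof.* We have $\|\cos\theta\,y_j-x_j\|^2=1+\cos^2\theta-2\cos\theta\langle x_j,y_j\rangle\le\sin^2\theta$. Now apply the triangle inequality. ∎

A *plan* is a complete binary tree labeled by unit vectors, in which every inner label $x$ and its children $x^\pm$ satisfy

$$\angle(x,x^\pm)\le\alpha,\qquad\angle(x,x^++x^-)<\beta.$$

The *value* of a leaf is its label. The value of an inner node is the average of its children's values. For NORM, this average is required to be nonzero and is then normalized.

**Lemma 2.** *For MEAN and NORM, the root value of a plan of depth $k$ with root label $X_u$ is a limit of outputs $H_u^{(k)}$ of admissible attacks.*

*Proof.* Identify the root with $u$. Recursively, give every copy of an inner node $M$ fresh copies of each of its two children. Give every copy of a leaf $M$ pendant nodes with the same feature.

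All edges pass the check. As $M\to\infty$, the vector $r_v$ tends to $(x^++x^-)/2$ at copies of inner nodes and to $X_v$ at copies of leaves, so these nodes pass for large $M$. Pendant nodes have $h_v=1$, and the other original nodes keep their $r_v$.

At a copy of an inner node, the children carry weight $1-o(1)$, and all states have norm at most one. By induction on $t$, the state $H^{(t)}$ at depth $k-t$ converges to the corresponding value. ∎

### A.2 Proof for Theorem 1

**Upper bound.** Write $H_u^{(k)}=\sum_v(\hat A^{k-1})_{uv}(\hat AX)_v$. Every contributing $v$ is within $k-1$ hops of $u$, so $(\hat AX)_v$ is within angle $(k-1)\alpha+\beta$ of $X_u$. If this angle is below $\pi/2$, apply (F1) and (F3).

**Lower bound.** We prove a quantitative statement that also serves for Theorem 4.

**Lemma 3.** *Let $1\le L\le k-1$ be an integer, and let $0\le a\le\alpha$, $0\le b\le\beta$ and $0<\varepsilon\le1$. Put $M=\lceil(C'nk^2e^{8L^2/k}/(\beta\varepsilon))^4\rceil$. Some admissible attack on GCN with $O(M^3)$ nodes has $\angle(H_u^{(k)},x(La+b))\le\varepsilon$.*

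*Proof.* Let $V_0=\{u\}$ and inject the following nodes.

- Layers $V_1,\dots,V_L$ of $M$ nodes each, with feature $x(ja)$ on $V_j$. Consecutive layers are completely joined.
- For each node of $V_L$, $M^2$ private *payload* leaves with feature $x(La+b)$.
- For each original node and each node of $V_1,\dots,V_{L-1}$, $\lceil M^{3/4}\rceil$ private *ballast* leaves that copy its feature.

All edges and all injected leaves pass the checks. Every node of $V_0,\dots,V_L$ has degree at least $M$. Hence a node $v$ with ballast satisfies

$$\sqrt{d_v}\,r_v=2^{-1/2}\lceil M^{3/4}\rceil X_v+z,\qquad\|z\|\le n+2\sqrt M,$$

and passes by (F2). For $v\in V_L$, we have $\sqrt{d_v}\,r_v=2^{-1/2}M^2x(La+b)+c\,x(La-a)$ with $0<c\le\sqrt M$. Its direction is $x(La+b-\delta)$ with $0\le\delta\le\beta$. Since $|b-\delta|\le\beta$, this node passes too.

From $(\hat A^k)_{uv}=\sqrt{d_u/d_v}\,(P^k)_{uv}$ we get

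$$H_u^{(k)}=\sqrt{d_u}\ \mathbb E\big[X_{Z_k}/\sqrt{d_{Z_k}}\big].\tag{2}$$

Call a step *irregular* if it starts in $V_0\cup\dots\cup V_{L-1}$ and does not enter an adjacent layer, or starts in $V_L$ and does not enter a payload leaf. Each step is irregular with probability at most $3M^{-1/4}$. So, except with probability $3kM^{-1/4}$, the walk can be coupled to agree for $k$ steps with the walk whose steps are each conditioned to be regular.

The conditioned walk moves up with probability at least $1/2$ until it reaches $V_L$. Each later step ends on a payload leaf with probability at least $1/2$. Its probability $p$ of being on a payload leaf at time $k$ therefore satisfies

$$p\ \ge\ \tfrac12\Pr[S_{k-1}\ge L]\ \ge\ \tfrac1{2k}e^{-(L+1)^2/(k-1)}\ \ge\ \tfrac1{2k}e^{-8L^2/k}.$$

The middle step uses $\Pr[S_m=\ell]\ge e^{-\ell^2/m}/(m+1)$ for attainable $\ell$. This is the type bound (Cover & Thomas, 2006, Theorem 11.1.4), with relative entropy bounded by $\chi^2$.

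All other endpoints of the conditioned walk have degree at least $M$. The expectation in (2) is thus $2^{-1/2}p\,x(La+b)+O(kM^{-1/4})$, and (F2) finishes the proof. ∎

Given $\gamma<\min\{\pi/2,(k-1)\alpha+\beta\}$, take $L=k-1$. Choose $a,b$ with $\gamma<La+b\le\pi/2$, take $\varepsilon$ small, and apply (F3). ∎

### A.3 Proof for Theorem 2

**Lemma 4.** *(i) A martingale with $W_0=0$, increments bounded by $3$ and conditional variances at most $1$ satisfies $\mathbb EW_k^3\le\kappa k^{3/2}+O(k^{5/4})$. (ii) Some stopping time $J\le k$ of $S$ satisfies $\mathbb ES_J^3=\kappa k^{3/2}+O(k^{5/4})$.*

*Proof.* Let $\sigma,\tau$ be Brownian stopping times with second moments $O(k^2)$. Then $\mathbb E(B_\sigma-B_\tau)^2=\mathbb E|\sigma-\tau|$, and $B_\sigma,B_\tau$ have fourth moments $O(k^2)$. By Cauchy–Schwarz,

$$|\mathbb EB_\sigma^3-\mathbb EB_\tau^3|\lesssim k\,(\mathbb E|\sigma-\tau|)^{1/2}.\tag{3}$$

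(i) The Skorokhod embedding (Hall & Heyde, 1980, Theorem A.1) represents $(W_t)$ as $(B_{T_t})$ for increasing stopping times $T_t$. The conditional mean of $T_{t+1}-T_t$ is the conditional variance of $W_{t+1}-W_t$. Its conditional second moment is at most a constant times the conditional fourth moment of $W_{t+1}-W_t$. Hence $\mathbb ET_k^2=O(k^2)$ and $\mathbb E(T_k-k)_+=O(\sqrt k)$. Apply (3) to $T_k$ and $T_k\wedge k$, and use Brownian scaling.

(ii) Take $\tau\le k$ with $\mathbb EB_\tau^3\ge\kappa k^{3/2}-1$. Let $T_j$ be the successive times at which $B$ has moved by one, so that $S_j=B_{T_j}$. Put $J=k\wedge\min\{j:T_j\ge\tau\}$. Then

$$\mathbb E|T_J-\tau|\le1+\mathbb E(k-T_k)_+=O(\sqrt k),$$

and (3) gives the lower estimate. This rule does not anticipate the steps of $S$, and by backward induction the best such rule depends on $S$ alone. The upper estimate follows from (i). ∎

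**Upper bound.** Put $s=k\alpha^2$ and $R=k\beta+s^{3/2}$. We may assume $R\le1/8$. Let $\xi_t=X_{Z_t}$, so that $H_u^{(k)}=\mathbb E\xi_k$. The checks give

$$\mathbb E[\xi_{t+1}\mid Z_t]=(1-a_t\alpha^2/2)\,\xi_t+b_t,\qquad a_t\in[0,1],\quad b_t\perp\xi_t,\quad\|b_t\|\le\beta .$$

Therefore $\langle H_u^{(k)},e_1\rangle\ge1-s/2-k\beta\ge3/4$. Since $\|\xi_{t+1}\|=1$, its total conditional variance is at most $a_t\alpha^2$.

The coordinate $y_t=\langle\xi_t,e_2\rangle$ satisfies $y_0=0$ and

$$y_{t+1}=y_t-\tfrac{\alpha^2}2a_ty_t+\langle b_t,e_2\rangle-\alpha(W_{t+1}-W_t),\tag{4}$$

where $W$ is a martingale with $W_0=0$, increments bounded by $2$ and conditional variances $\sigma_t^2\le a_t$. It follows that $\|y_{t+1}\|_{L^2}^2\le(\|y_t\|_{L^2}+\beta)^2+\alpha^2$, and by induction $\|y_t\|_{L^2}\le t\beta+\alpha\sqrt t$. Summing (4) gives, for $t\le k$,

$$\mathbb E|y_t+\alpha W_t|\le k\beta+\tfrac s2(k\beta+\sqrt s)\le2R.\tag{5}$$

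In particular $\mathbb Ey_k\le2R$. Success at margin $\gamma$ requires $\tan\gamma<\mathbb Ey_k/\langle H_u^{(k)},e_1\rangle$, so $\Gamma\lesssim R$.

For the sharp constant, sum (4) again and insert (5):

$$\mathbb Ey_k\le k\beta+\tfrac{\alpha^3}2\sum_{t<k}\mathbb E[a_tW_t]+sR.$$

Define $\tilde W$ by adding $\sqrt{a_t-\sigma_t^2}\,\epsilon_t$ to the increment $W_{t+1}-W_t$, where the $\epsilon_t$ are independent random signs, independent of $Z$. Then $\tilde W$ has increments bounded by $3$ and conditional variances $a_t$, and $\mathbb E[a_t\tilde W_t]=\mathbb E[a_tW_t]$. Expanding the cube gives $\mathbb E\tilde W_k^3=3\sum_{t<k}\mathbb E[a_tW_t]+O(k)$. By Lemma 4(i),

$$\mathbb Ey_k\le k\beta+\tfrac\kappa6s^{3/2}+O\big((s+k^{-1/4})R\big).$$

In the stated limit $\langle H_u^{(k)},e_1\rangle\to1$, which proves the asymptotic upper bound.

**Lower bound.** Let $a=\alpha-\beta$ and $b=(1-1/k)\beta$, and take $J$ from Lemma 4(ii). Index a binary tree by the paths of $S$, and label a path of length $t$ by $x(tb-aS_{t\wedge J})$. This is a plan with value $\mathbb E\,x(kb-aS_J)$. Since $\mathbb ES_J=0$ and $\mathbb E|S_J|^5=O(k^{5/2})$,

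$$\mathbb E\sin(-aS_J)=\tfrac{a^3}6\,\mathbb ES_J^3+O(s^{5/2}),\qquad\mathbb E\cos(aS_J)=1-O(s).$$

The value therefore has direction $x(\psi)$ with $\psi=kb+\frac\kappa6(ka^2)^{3/2}+o(s^{3/2})$. Also $0\le s^{3/2}-(ka^2)^{3/2}\le3s\,k\beta=o(k\beta)$. Lemma 2 and (F3) give the asymptotic lower bound.

The lower bound up to constants, for all $k\ge2$, is proved in Appendix A.6. ∎

### A.4 Proof for Theorem 3

**Upper bound.** Assume $\theta_k<\pi/2$, so that $\theta_t<\pi/2-\alpha$ for all $t<k$. We show by induction that $\angle(H_v^{(t)},X_v)\le\theta_t$ for every $v$.

Let $\bar x=(PX)_v$, $b=\angle(\bar x,X_v)\le\beta$ and $q=\sin\theta_t/\cos\alpha<1$. The edge check gives $\|\bar x\|\cos b=\langle\bar x,X_v\rangle\ge\cos\alpha$. By Lemma 1 and (F2),

$$\angle(H_v^{(t+1)},X_v)\le b+\arcsin\frac{\sin\theta_t}{\|\bar x\|}\le b+\arcsin(q\cos b).$$

The right side increases with $b$, because $q\sin b<\sqrt{1-q^2\cos^2b}$. It is therefore at most $\theta_{t+1}$. By (F3), $\Gamma\le\theta_k$.

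**Lower bound.** We claim that if unit vectors $x,y$ satisfy $x=y$ or $\angle(x,y)<\theta_t$, then some plan of depth $t$ has root label $x$ and value $y$. This is trivial for $t=0$.

For the step to $t+1$, rotate so that $x=x(0)$ and $y=x(\psi)$ with $0\le\psi<\theta_{t+1}$. Move $(b,\theta)$ along the segment from $(0,0)$ to $(\beta,\min\{\theta_t,\pi/2-\alpha\})$. The quantity

$$b+\arcsin\big(\cos b\,\sin\theta/\cos\alpha\big)$$

goes continuously from $0$ to $\theta_{t+1}$, so it equals $\psi$ at some point before the end. At that point $b<\beta$ and $\psi-b<\pi/2$, and either $\theta=0$ or $\theta<\theta_t$.

Define $\omega\in[0,\pi/2)$ by $\cos\omega=\cos\alpha/\cos b$, and choose the children

$$x^\pm=\cos\omega\,x(b)\pm\sin\omega\,e_3.$$

They are at angle $\alpha$ from $x$, and their sum has direction $x(b)$. Their distance from the plane spanned by $x(\psi)$ and $e_3$ is $\cos\omega\,\sin(\psi-b)=\sin\theta$. Let $y^\pm$ be their normalized projections onto this plane. Then $\angle(x^\pm,y^\pm)=\theta$, and $y^++y^-$ is a positive multiple of $x(\psi)$.

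Attaching plans of depth $t$ for the pairs $(x^\pm,y^\pm)$ proves the claim. Lemma 2 and (F3) give $\Gamma\ge\theta_k$.

**Order of magnitude.** Both cases of (1) give $\sin\theta_{t+1}\le\beta+\sec\alpha\,\sin\theta_t$. Hence $\theta_k\lesssim\min\{1,\beta\Sigma_k\}$. The reverse inequality is proved in Appendix A.6. ∎

### A.5 Proof for Theorem 4: Upper Bound

Clearly $\Gamma(N)\le\Gamma$. Put $m=n+N\ge\max\{k,1/\alpha\}$, $L=\lceil4\sqrt{k\log m}\,\rceil$ and $\rho=L\alpha\ge1/m$. We may assume $\rho\le1/3$. By (F3), it suffices to show $\angle(H_u^{(k)},X_u)\le2\rho$.

The inequality of Carne (1985) and Varopoulos (1985) states that

$$(P^t)_{vw}\le2\sqrt{d_w/d_v}\,\exp\big(-\mathrm{dist}(v,w)^2/(2t)\big).$$

Thus a walk from any node reaches distance $L$ within $k$ steps with probability at most $2km^{3/2}m^{-8}\le m^{-4}$.

**GCN and MEAN.** The output is a positive multiple of $\mathbb E[w(Z_k)X_{Z_k}]$ for weights $w\in[m^{-1/2},1]$; for GCN this is (2). Endpoints within distance $L$ of $u$ contribute a vector of norm at least $m^{-1/2}/2$, within angle $\rho$ of $X_u$. The others contribute a vector of norm at most $m^{-4}$. The total angle is at most $\rho+\arcsin(2m^{-7/2})\le2\rho$.

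**NORM.** We use a stopping argument in the spirit of the martingale approach to harmonic maps (Kendall, 1990). We prove $\angle(H_v^{(t)},X_v)\le2\rho$ for all $v$ by induction on $t\le k$.

Start the walk at $v$. Let $\sigma$ be the smaller of $t$ and its first time at distance $L$, and put $Y_i=\langle H_{Z_i}^{(t-i)},X_v\rangle$. The induction hypothesis gives $Y_i\ge\cos3\rho>0$ for $1\le i\le\sigma$. For $i<\sigma$, the variable $Y_i$ is the positive number $\mathbb E[Y_{i+1}\mid Z_i]$ divided by a norm that is at most one. So $Y_{i\wedge\sigma}$ is a supermartingale. On the event $\sigma=t$ we have $Y_\sigma\ge\cos\rho$. Therefore

$$Y_0\ge\mathbb EY_\sigma\ge(1-m^{-4})\cos\rho\ge\cos2\rho,$$

where the last step uses $\cos\rho-\cos2\rho\ge\rho^2\ge m^{-2}$. ∎

### A.6 Proof for Theorem 4: Lower Bound

**GCN.** Apply Lemma 3 with $a=\alpha$, $b=0$, $\varepsilon=\alpha/2$ and

$$L=\big\lfloor\min\{k-1,\ 1/\alpha,\ \sqrt{k\log N}/14\}\big\rfloor\ge1.$$

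The attack uses $\mathrm{poly}(nk/\beta)\,e^{96L^2/k}\le\mathrm{poly}(nk/\beta)\sqrt N\le N$ nodes. It succeeds at all margins below $L\alpha/2\gtrsim\min\{1,k\alpha,\alpha\sqrt{k\log N}\}$, as required.

**Gadgets for MEAN and NORM.** We attach an $(\alpha,\beta)$-homophilous graph $F$ that shares only the node $u$ with the clean graph. By (F1), this attack is admissible. Put

$$M=\lceil C'Dk/\beta^3\rceil,\qquad\varepsilon=D/M,\qquad\text{so that }k\varepsilon\le\beta^3/C'.$$

In each gadget, $u$ has at least $M$ neighbors. Writing $P_F$ for the kernel of $F$ alone, we have

$$\|(PH)_v-(P_FH)_v\|\le2\varepsilon\qquad(v\in F)\tag{6}$$

whenever all rows of $H$ have norm at most one. For MEAN, it follows that $\|H_u^{(k)}-(P_F^kX)_u\|\le2k\varepsilon$.

**(a) The tilted ring.** Let $q=\lceil2\pi k/\alpha\rceil$, and let $\delta\in[(1-1/k)\alpha,\alpha]$ be a multiple of $2\pi/q$. Take classes $V_j$, $j\in\mathbb Z_q$, of $M$ nodes each, with $u\in V_0$, and join consecutive classes completely. Let $\tan\phi=\min\{1,\beta/\alpha^2\}$, so that $\sin\phi\ge\beta/\sqrt2$. Define

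$$z_j(\psi)=\cos\psi\,\big(\cos(j\delta)\,x(-\phi)+\sin(j\delta)\,e_3\big)+\sin\psi\;x(\pi/2-\phi).$$

Give $V_j$ the feature $z_j(\phi)$. Since $z_0(\psi)=x(\psi-\phi)$, this agrees with $X_u$.

Edge angles are at most $\delta$. For $v\in V_j$, the vector $r_v$ in $F$ has direction $z_j(\phi')$ with $\tan\phi'=\sec\delta\,\tan\phi$. Hence $\phi'-\phi\le(\sec\delta-1)\tan\phi\le\alpha^2\tan\phi\le\beta$, and $F$ passes both checks.

The kernel $P_F$ fixes the last term of $z_j$ and multiplies the first by $\lambda=(1+2M\cos\delta)/(1+2M)$. On $F$ alone, both models thus have direction $z_j(\phi_t)$ after $t$ layers, where $\tan\phi_t=\lambda^{-t}\tan\phi$. We have $1-\lambda\gtrsim\alpha^2$ and $\lambda\le\cos\alpha+2/k\le(1+4/k)\cos\alpha$. Consequently

$$\zeta:=(\lambda^{-k}-1)\tan\phi=(\lambda^{-1}-1)\tan\phi\sum_{t<k}\lambda^{-t}\ \gtrsim\ \min\{\beta,\alpha^2\}\,\Sigma_k .$$

Moreover $\tan(\phi_k-\phi)=\zeta/(1+\tan^2\phi+\zeta\tan\phi)\ge\zeta/(2+\zeta)$.

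It remains to account for the clean graph. For MEAN, $\|(P_F^kX)_u\|\ge\sin\phi$, so the angular error is $O(k\varepsilon/\sin\phi)$. For NORM, let $\eta_t$ be the largest angle between $H_v^{(t)}$ and $z_j(\phi_t)$, over all $j$ and $v\in V_j$. The $P_F$-averages of the vectors $z_j(\phi_t)$ have norm $\sin\phi_t/\sin\phi_{t+1}$. Lemma 1, (6) and (F2) give, inductively,

$$\frac{\sin\eta_{t+1}}{\sin\phi_{t+1}}\le\frac{\sin\eta_t+2\varepsilon}{\sin\phi_t}\le\frac{2(t+1)\varepsilon}{\sin\phi}<1,\qquad\eta_{t+1}<\pi/2.$$

In both models the error is $O(\beta^2/C')$, while $\phi_k-\phi\gtrsim\beta^2$. The gadget has $qM\le N$ nodes, so

$$\Gamma(N)\gtrsim\min\{1,\ \min\{\beta,\alpha^2\}\,\Sigma_k\}\qquad\text{for MEAN and NORM.}\tag{7}$$

**(b) The ring with a trap.** Use the same ring with feature $x(j\delta)$ on $V_j$. Let $L=\lfloor\min\{\sqrt{k/2},1/\alpha\}\rfloor\ge1$, and join $M^2$ further nodes with feature $x(L\delta)$ to all of $V_L$. Every node of $F$ has $h_v=1$ in $F$. Attaching $F$ therefore lowers the homophily of no original node.

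Until its first visit to $V_L$, at time $\tau$, the class of the walk on $F$ follows a symmetric walk $W_t$ on $\mathbb Z_q$ with holding probability $1/(2M+1)$. From then until time $k$, its feature remains $x(L\delta)$, except with probability $2k/M$. Hence

$$\langle H_u^{(k)},e_2\rangle=\mathbb E\sin(\delta W_{k\wedge\tau})+O(k\varepsilon)\qquad\text{for MEAN.}$$

The unstopped walk satisfies $\mathbb E[\sin(\delta W_k)\mid W_t]=\lambda^{k-t}\sin(\delta W_t)$, and in particular $\mathbb E\sin(\delta W_k)=0$. Subtracting this expectation gives

$$\mathbb E\sin(\delta W_{k\wedge\tau})=\sin(L\delta)\,\mathbb E\big[(1-\lambda^{k-\tau})\mathbf 1_{\tau\le k}\big]\ge\sin(L\delta)\,(1-\lambda^{k/2})\Pr[\tau\le k/2].$$

The first factor is $\gtrsim\min\{1,k\alpha^2\}^{1/2}$ and the second is $\gtrsim\min\{1,k\alpha^2\}$. The third is at least $\Pr[S_{\lfloor k/2\rfloor}\ge L]-k/M\gtrsim1$, because $L^2\le\lfloor k/2\rfloor$. The product is $\gtrsim\beta^3$, so it dominates the error.

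Since $\|H_u^{(k)}\|\le1$, the attack succeeds whenever $\tan\gamma<\langle H_u^{(k)},e_2\rangle$. It uses at most $qM+M^2\le N$ nodes, so

$$\Gamma(N)\gtrsim\min\{1,(k\alpha^2)^{3/2}\}\qquad\text{for MEAN.}\tag{8}$$

This gadget involves $\beta$ only through $M$, where it can be replaced by $\alpha$. This gives the size claimed after Theorem 2.

**(c) The ramp.** We show that

$$\Gamma(N)\gtrsim g:=\min\{1,\ k\beta,\ \alpha\sqrt{k\log N}\}\qquad\text{for MEAN and NORM.}\tag{9}$$

Put $c=1/200$ and $\eta=cg/(k\alpha)\le c$. If $\eta\le8\alpha$, then $g\lesssim\min\{1,k\beta,k\alpha^2\}$, and (7) suffices. So assume $\eta>8\alpha$, which gives $k\alpha^2\le c$. Let $L=\lceil2k\eta+2\sqrt k\,\rceil$. Then $L\alpha\le2c+3\sqrt c\le\pi/12$.

For $|j|\le L$, take a class $V_j$ of $n_j=\lceil Me^{\eta(j+L)}\rceil$ nodes with feature $x(j\alpha)$, where $u\in V_0$. Join consecutive classes completely. Join each end class completely to $Mn_L$ further nodes that copy its feature. Since $2\eta L\le6k\eta^2+3\le\frac12\log N+3$, the gadget has $O(M^2\sqrt N)\le N$ nodes.

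For $v\in V_j$ with $|j|<L$, the mean of the neighbors' features in $F$ is

$$\cos\alpha\;x(j\alpha)+\mu_j\sin\alpha\;x(j\alpha+\pi/2),\qquad\mu_j=\frac{n_{j+1}-n_{j-1}}{n_{j+1}+n_{j-1}}=\tanh\eta+O(1/M)\in[\eta/2,2\eta].$$

Its angle with $X_v$ is at most $2\eta\tan\alpha\le4\eta\alpha\le\beta$. At the end classes the angle is $O(1/M)$, and at their copies it is zero. So $F$ passes both checks.

Let $f(v)=\langle X_v,x(\pi/4)\rangle$, which is at least $1/2$ on $F$. On the interior classes, $\langle x(j\alpha+\pi/2),x(\pi/4)\rangle\ge1/2$, so

$$P_Ff-f\ \ge\ \tfrac12\big(\eta\alpha/8-\alpha^2/2\big)\ \ge\ \eta\alpha/32 .$$

Elsewhere $P_Ff-f\ge-1/M$.

In the interior, the class index is a martingale with conditional variances at most one, plus a drift in $[0,2\eta]$ per step. By Kolmogorov's maximal inequality, the walk from $u$ stays in the interior for $k$ steps with probability at least $3/4$. Hence

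$$(P_F^kf)(u)\ge\cos(\pi/4)+\tfrac3{128}\,cg-k/M .$$

In both models, $\langle H_v^{(t)},x(\pi/4)\rangle\ge(P_F^tf)(v)-2t\varepsilon$ for $v\in F$ and $t\le k$. This follows by induction from (6), because the right side is positive and normalization can only increase a positive inner product.

Since $g\ge\beta$, the error terms are negligible and $\langle H_u^{(k)},x(\pi/4)\rangle\ge\cos(\pi/4)+cg/64$. As $\|H_u^{(k)}\|\le1$, we obtain $\angle(H_u^{(k)},x(\pi/4))\le\pi/4-cg/64$. Now (F3) proves (9).

**Combining the gadgets.** For MEAN, (8) and (9) give

$$\Gamma(N)\gtrsim\min\{1,\ k\beta+(k\alpha^2)^{3/2},\ \alpha\sqrt{k\log N}\}.$$

For NORM, we claim that

$$\Gamma(N)\gtrsim\min\{1,\ \beta\Sigma_k,\ \alpha\sqrt{k\log N}\}.$$

If $\beta\le\alpha^2$, this follows from (7). If $\beta>\alpha^2$, it follows from (9), because $k\beta\le1$ then forces $\Sigma_k\le k(1+\alpha^2)^k\le ek$.

Together with the upper bounds on $\Gamma$ in Appendices A.3 and A.4, these two estimates prove Theorem 4. Letting $N\to\infty$ gives the remaining lower bounds in Theorems 2 and 3. ∎
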